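# Homophily and Bayesian Learning in Social Networks

Claude

*Autonomous unpublished manuscript*

We study sequential Bayesian learning in general networks, with independently drawn neighbourhoods, when agents have different and privately known tastes. Under common preferences and unbounded private beliefs, observing one late predecessor is enough for learning. We show that under diverse preferences no number of neighbours is enough. We construct an economy with two states, two actions, unbounded beliefs and two groups, and a network in which everyone observes a diverging number of members of the other group, yet almost all agents err with probability at least 1/5. Resemblance restores learning. For finitely many states and actions, and a class of tastes that includes additive shocks, learning occurs whenever each agent's late neighbours form a sample of her own taste distribution, provided that signals keep some value under pay-off-relevant uncertainty. These results identify exactly which patterns of large-sample observation between two groups guarantee learning in the binary model with unbounded beliefs. For a single group in the binary model, under regularity conditions, the worst long-run loss when agents observe at least $d$ late predecessors is of exact order $d^{-1/2}$.

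*Key words*: Social learning, Social networks, Heterogeneous preferences, Homophily, Information aggregation

*JEL Codes*: C72, D83, D85

## 1. INTRODUCTION

Can people learn what is true by watching people unlike themselves? A choice reflects both what the chooser believes and what she wants, and an observer has to separate the two.

Acemoglu, Dahleh, Lobel and Ozdaglar (2011) placed the herding model of Banerjee (1992) and Bikhchandani, Hirshleifer and Welch (1992) on a general network. They showed that, with common preferences and unbounded private beliefs, society learns exactly when observations expand, meaning that late agents are likely to see at least one late predecessor. Their proof rests on imitation: an agent can copy a neighbour, and her own signal lets her do slightly better. They left heterogeneous preferences as an open problem. Copying someone with other tastes does not deliver that person's pay-off, and Lobel and Sadler (2016) showed that learning can then fail in sparse networks.

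It is natural to expect large samples to repair the damage. Consider two medical specialties, one cautious and one eager, whose members decide in turn whether to prescribe a new drug. A single prescription says little. But suppose that each doctor sees more and more decisions from the other specialty, and that each of those decisions responds to an independent signal. Tastes should then average out, while information should accumulate. This is what happens under full observation with rich private values (Goeree, Palfrey and Rogers, 2006). We show that in general networks it matters whose decisions are being counted.

Two concepts organize the analysis. Tastes are *sortable* if the state may change which action is best, but does not change which people are best suited to which action. Observations are *representative* if each agent can weight her late neighbours so that their tastes approximate the distribution from which her own taste is drawn.

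We prove four theorems. Theorem 1 shows that sortable tastes and representative observations give learning, with any finite sets of states and actions, as long as a private signal has some value whenever perfect information does. The proof replaces imitation of a person by imitation of market shares. An agent reproduces the frequencies of her neighbours' actions and assigns those actions to tastes in the best possible way.

Theorem 2, our main result, shows that numbers cannot replace resemblance. It gives a binary economy with unbounded beliefs and two groups, both of which care about the state. In a suitably chosen network, every agent observes a diverging number of members of the other group, and almost nobody learns. Each group passes on a kind of news that is of no use to the other. The fresh information in private signals is cancelled, in aggregate, by rational mistakes of inference.

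Theorem 3 combines these results for two such groups. A pattern of large-sample observation guarantees learning if and only if each group watches a group that watches itself.

Theorem 4 treats finite samples in a binary economy with one group. Under regularity conditions, observing $d$ late predecessors limits the long-run loss to order $d^{-1/2}$ in every network, and some networks attain this order. By comparison, $d$ independent signals would leave an exponentially small loss.

The closest paper is Lobel and Sadler (2016). Besides the failure in sparse networks, they show that strong homophily can restore learning there, and they obtain learning in dense networks built from large clusters of agents who observe one another. Theorem 1 needs no clusters, and Theorem 2 shows that large neighbourhoods alone are insufficient. Golub and Sadler (2016) describe the improvement principle and the large-sample principle as the two main tools of this literature. Imitation of shares combines them.

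The improvement principle appears in Banerjee and Fudenberg (2004) and was developed further by Lobel and Sadler (2015). Kartik, Lee, Liu and Rappoport (2024) extend it to general states and actions under common preferences. We adapt their condition on stationary beliefs and their use of compactness. Zhao (2026) applies the principle to a weighted share of past actions estimated from garbled observations. The link between choice shares and optimal assignment comes from discrete choice theory (see Galichon and Salanié, 2022).

Our negative result differs from the confounded learning of Smith and Sørensen (2000), which arises from opposed preferences. In our economy, higher beliefs move everyone in the same direction, and full observation gives learning. Dasaratha and He (2019) show that unobserved common sources can slow learning. Here they stop it. Our construction uses the fact that more adoptions can be worse news. Acemoglu *et al.* (2011) noted this non-monotonicity, and Sugano (2026) and Chen (2026) use it to obtain learning with bounded beliefs in deterministic networks.

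Section 2 sets out the model, and Section 3 develops imitation of shares. Section 4 states the theorems, and Section 5 concludes. All proofs are in Appendix A.

## 2. MODEL

Agents $n\in\mathbb N$ act once each, in order. The state $\theta$ lies in a finite set $\Theta$ and has a full-support prior. Agent $n$ chooses $x_n$ from a finite set $A$. Given $\theta$, the private signals $s_n$ are independent with law $\mathbb F_\theta$. These laws are mutually absolutely continuous.

Agent $n$ has a neighbourhood $B(n)\subseteq\{1,\dots,n-1\}$ with law $\mathbb Q_n$. The sequence $\{\mathbb Q_n\}$ is the *network topology*. She also has a *taste* $t_n:A\times\Theta\to\mathbb R$ with law $H_n$, and her pay-off is $t_n(x_n,\theta)$. All neighbourhoods and tastes are independent of each other and of the state and signals. Agent $n$ sees $s_n$, $t_n$, $B(n)$ and $(x_b)_{b\in B(n)}$. The topology is common knowledge, as is the *economy*, which consists of the prior, the signal laws and the sequence $\{H_n\}$.

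Give tastes the maximum norm. Let $W(H,H')$ be the infimum of $\mathbb E\|t-t'\|$ over couplings of $H$ and $H'$. We assume that all $H_n$ belong to a $W$-compact set $\mathcal H$ of laws with finite mean.

An economy *has groups* if $\mathbb N$ is partitioned into finitely many infinite sets, on each of which $H_n$ is constant. In that case $\mathcal H$ is the finite set of group laws.

**Example 1.** *In a* binary economy, $\Theta=A=\{0,1\}$, *the states are equally likely,* $\mathbb F_0\ne\mathbb F_1$, *and*

$$t_n(a,\theta)=a(\theta-c_n)$$

*for a random threshold* $c_n$. *An agent chooses 1 when her posterior exceeds* $c_n$. *The case* $c_n\equiv 1/2$ *gives the behaviour in Acemoglu et al. (2011). Agents with* $0<c_n<1$ *all want to match the state, but weigh the two errors differently. Agents with* $c_n\notin[0,1]$ *are committed to one action. A group* cares about the state *if* $\mathbb P(0<c_n<1)>0$ *for its members.*

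## 3. EQUILIBRIUM STRATEGIES

### 3.1. *Equilibrium and asymptotic learning*

An equilibrium is a profile of pure strategies in which each agent maximizes her expected pay-off given her information. Choosing best responses in order produces one. The *regret* of agent $n$ is

$$R_n=\mathbb E\big[\max_a t_n(a,\theta)-t_n(x_n,\theta)\big].$$

She *errs* when the expression in brackets is positive.

**Definition 1.** *Asymptotic learning occurs in an equilibrium if* $R_n\to0$.

For a belief $\mu$, let $\mu^s$ be the posterior after one signal, and let $\delta_\theta$ be certainty of $\theta$. Define

$$V_H(\mu)=\int\max_a\sum_\theta\mu(\theta)t(a,\theta)\,dH(t),$$

$$\rho_H(\mu)=\sum_\theta\mu(\theta)V_H(\delta_\theta)-V_H(\mu),\qquad g_H(\mu)=\mathbb E\,V_H(\mu^s)-V_H(\mu).$$

Thus $\rho_H$ is the value of perfect information and $g_H$ is the value of one signal. Both are non-negative. They are Lipschitz in $H$, uniformly in $\mu$, and continuous in $\mu$ by dominated convergence.

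The *social belief* $q_n$ is the posterior given $B(n)$ and the actions observed there. By independence,

$$R_n=\mathbb E\,\rho_{H_n}(q_n)-\mathbb E\,g_{H_n}(q_n).\tag{3.1}$$

### 3.2. *Imitation of shares*

Let $y$ be a probability vector on $A$. An *assignment* for $(H,y)$ is a randomized map from tastes to actions under which the action has law $y$ when the taste has law $H$. Let $\Gamma_\theta(H,y)$ be the largest expected pay-off of an assignment in state $\theta$. The maximum exists because assignments form a weak\* compact set.

**Definition 2.** *The law* $H$ *is sortable if, for each* $y$, *a single assignment attains* $\Gamma_\theta(H,y)$ *in every state.*

Point masses are sortable. So are additive tastes $t(a,\theta)=u(a,\theta)+\xi_a$, for any integrable random vector $\xi$, because the contribution of $u$ is fixed by $y$. This covers every binary economy. Tastes $u(a,\theta,z)$ with ordered actions, a real type $z$ and increasing differences in $(a,z)$ are also sortable, since the monotone assignment is optimal in every state (Tchen, 1980). Some restriction is needed, because opposed preferences can prevent learning even under full observation.

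**Proposition 1.** *Let* $H_n$ *be sortable and let* $\mathbb Q_n(B)>0$. *Let* $w$ *be a probability vector on* $B$, *and put* $\hat H=\sum_{b\in B}w_b\delta_{t_b}$. *In every equilibrium,*

$$\mathbb E[\rho_{H_n}(q_n)\mid B(n)=B]\le\sum_{b\in B}w_bR_b+2\,\mathbb E\,W(\hat H,H_n).$$

*Proof.* See Appendix A. ||

Before using her signal, an agent can therefore do almost as well as a sample that resembles her. This holds however the neighbours' beliefs are correlated.

### 3.3. *Cascades*

Put

$$\rho^*=\max\{\rho_H(\mu):H\in\mathcal H,\ g_H(\mu)=0\}.$$

The economy *has no cascades* if $\rho^*=0$.

This holds when private beliefs are *unbounded*, in the sense that a signal can make any given state arbitrarily likely. Indeed, if $g_H(\mu)=0$, then almost every taste has one action that is optimal after almost every signal. By continuity that action is optimal in every state in the support of $\mu$, so $\rho_H(\mu)=0$.

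It also holds, for any signals, in a binary economy in which every $H\in\mathcal H$ has $[0,1]$ in the support of its threshold. In that case $V_H$ is strictly convex.

## 4. MAIN RESULTS

### 4.1. *Representative observations*

**Definition 3.** *Let* $N\subseteq\mathbb N$ *be infinite. Consider weights* $w_{nb}\ge0$ *that depend only on* $B(n)$, *vanish outside* $B(n)\cap N$, *and sum to 0 or 1. Observations are representative within* $N$ *if such weights can be chosen so that, as* $n\to\infty$ *in* $N$,

*(a)* $\mathbb P(\sum_bw_{nb}=1)\to1$,

*(b)* $\mathbb E\sum_{b\le K}w_{nb}\to0$ *for every* $K$, *and*

*(c)* $\mathbb E\big[W(\sum_bw_{nb}\delta_{t_b},H_n);\ \sum_bw_{nb}=1\big]\to0$.

**Theorem 1.** *Suppose that* $H_n$ *is sortable for all* $n\in N$ *and that observations are representative within* $N$. *Then*

$$\limsup_{n\in N}\ \sup_{\text{equilibria}}R_n\le\rho^*.$$

*In particular, if* $N=\mathbb N$ *and there are no cascades, asymptotic learning occurs in every equilibrium.*

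*Proof.* See Appendix A. ||

Under common preferences, condition (c) is automatic and Definition 3 with $N=\mathbb N$ is equivalent to expanding observations. Theorem 1 therefore contains Theorem 2 of Acemoglu *et al.* (2011). If tastes are publicly known, one late neighbour with a nearly identical taste is enough. Private tastes call for larger samples.

**Definition 4.** *Group* $G$ *watches group* $G'$ *if* $|B(n)\cap G'|\to\infty$ *in probability as* $n\to\infty$ *in* $G$.

**Corollary 1.** *Fix a topology and a partition into groups. The following are equivalent.*

*(a) Every group watches itself.*

*(b) Asymptotic learning occurs in all equilibria of every economy with these groups that has sortable tastes and no cascades.*

*Proof.* See Appendix A. ||

### 4.2. *No learning from large samples*

The necessity part of Corollary 1 is easy, because it allows the other groups to ignore the state. The substantive question is whether watching another group suffices when that group wants to match the same state and never stops responding to its signals.

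**Theorem 2.** *There exist a binary economy with unbounded private beliefs and two groups, both of which care about the state, and a network topology with the following properties.*

*(a) Agent* $n$ *surely observes at least* $D_n$ *members of the other group, where* $D_n\to\infty$.

*(b) In every equilibrium, each agent in a fixed set of density one errs with probability at least* $1/5$, *and asymptotic learning fails.*

*Proof.* See Appendix A. ||

We call the groups sceptics and enthusiasts. Sceptics choose 0 unless they are nearly sure of state 1, and enthusiasts do the reverse. Occasional conclusive bad news is worth almost nothing to a sceptic, who would have chosen 0 anyway. The same holds for good news and enthusiasts.

The proof arranges for a large sample of enthusiasts to convey only occasional bad news, and a large sample of sceptics only occasional good news. The obstacle is that every agent has an unbounded signal. This pushes the frequency of action 1 upwards in state 1, and a growing sample would detect the smallest such shift.

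We offset the shift with false alarms that are more frequent in the wrong state. Some enthusiasts see a fixed number of sceptics, who follow a common leader. If a handful of these sceptics choose 1, an enthusiast who cannot see the leader infers that the leader's choice freed them to use their signals. She concludes that most of those signals were bad, and chooses 0. When the leader has in fact done no such thing, this inference is drawn more often in state 1 than in state 0. The link probabilities are tuned so that the two effects cancel. We then show that the cancellation can be repeated for ever, with errors that shrink faster than the growing samples can detect.

### 4.3. *Which patterns of observation guarantee learning*

A *pattern* for two groups is a list of requirements of the form "$G$ watches $G'$". It *guarantees learning* if asymptotic learning occurs in all equilibria whenever the topology meets the requirements, the economy is binary with unbounded beliefs, and both groups care about the state.

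**Theorem 3.** *A pattern for two groups guarantees learning if and only if it requires each group to watch some group that is required to watch itself.*

*Proof.* See Appendix A. ||

One group that watches itself can thus teach the whole society. Two groups that watch each other need not learn.

### 4.4. *Finite samples*

Say that a topology has *$d$-fold expanding observations* if, for every $K$, the probability that $B(n)$ contains at least $d$ agents later than $K$ tends to one. For a given economy, let $r(d)$ be the supremum of $\limsup_nR_n$ over these topologies and their equilibria.

**Theorem 4.** *Consider a binary economy with one group. Suppose that the threshold has a density on* $[0,1]$ *lying between* $\underline f>0$ *and* $\overline f<\infty$. *Let* $\tau$ *be the total variation distance between* $\mathbb F_0$ *and* $\mathbb F_1$. *Then*

$$r(d)\le\frac{\overline f}{4\underline f\,\tau\sqrt d}\qquad\text{for all }d\ge1.$$

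*Suppose also that* $\mathbb P(c<0)>0$, $\mathbb P(c>1)>0$ *and* $\int(d\mathbb F_1/d\mathbb F_0)\,d\mathbb F_1<\infty$. *Then* $\inf_d\sqrt d\,r(d)>0$.

*Proof.* See Appendix A. ||

The moment condition holds for bounded beliefs and for Gaussian signals with a common variance. The exponent has a simple source. A doubt of size $q$ moves choice frequencies by order $q$, while $d$ observations measure those frequencies only to order $d^{-1/2}$.

## 5. CONCLUSION

With common preferences and unbounded beliefs, learning requires only that agents observe someone late. With sortable private tastes, it suffices that they observe a late sample of people like themselves. An ever larger sample of other people can fail, even when those people are rational and always respond to their own information.

The network in Theorem 2 is designed for its economy, and we do not claim that such failures are typical. Theorem 3 characterizes patterns, not individual networks in a given economy. Its sufficiency argument extends to any number of groups, each connected by a chain of watching to a group that watches itself. We have not proved the converse for three or more groups.

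## APPENDIX A: MAIN PROOFS

### *Proof of Proposition 1*

Conditioning on $B(n)=B$ does not change the law of the state or of the predecessors' tastes and actions. Let $y=\sum_bw_b\delta_{x_b}$. The neighbours' choices define an assignment for $(\hat H,y)$. Composing it with a coupling of $H_n$ and $\hat H$ gives an assignment for $(H_n,y)$. Hence, in every realization,

$$\sum_bw_bt_b(x_b,\theta)\le\Gamma_\theta(H_n,y)+W(\hat H,H_n).$$

Agent $n$ sees $y$, and her taste is independent of $(\theta,y)$. By sortability she can earn $\mathbb E\,\Gamma_\theta(H_n,y)$ without using her signal. So $\mathbb E\,V_{H_n}(q_n)$ is at least this large.

The map $t\mapsto\max_at(a,\theta)$ is 1-Lipschitz, and therefore

$$V_{H_n}(\delta_\theta)\le\sum_bw_b\max_at_b(a,\theta)+W(\hat H,H_n).$$

Take expectations and subtract. ||

### *Proof of Theorem 1*

Let $\bar R$ denote the left-hand side in the theorem. Since $\rho$ is bounded, Proposition 1 and Definition 3 give $\mathbb E\,\rho_{H_n}(q_n)\le\bar R+o(1)$ along $N$, uniformly over equilibria.

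For $L\ge1$, let $\varepsilon_L=\max_{H,\mu}[\rho_H(\mu)-Lg_H(\mu)]$. By (3.1),

$$LR_n\le\varepsilon_L+(L-1)\,\mathbb E\,\rho_{H_n}(q_n).$$

Thus $L\bar R\le\varepsilon_L+(L-1)\bar R$, that is, $\bar R\le\varepsilon_L$.

Degenerate beliefs show that $\varepsilon_L\ge0$. So a maximizer in the definition of $\varepsilon_L$ satisfies $g_H(\mu)\le(\max\rho)/L$. By compactness and continuity, $\limsup_{L\to\infty}\varepsilon_L\le\rho^*$. ||

### *Proof of Corollary 1*

Suppose that a group watches itself. Give equal weight to all neighbours from that group. The empirical law of $d$ independent draws from a law with finite mean converges to that law in expected $W$-distance. So observations are representative within the group, and Theorem 1 applies.

Conversely, suppose that $\mathbb Q_n(|B(n)\cap G|\le K)\ge\varepsilon>0$ for infinitely many $n$ in some group $G$. Take a binary economy with unbounded beliefs. In $G$, let the threshold be $-1$ or $1/2$ with equal probabilities. In the other groups, let it be 2.

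Given a neighbourhood with at most $K$ members of $G$, in each state the probability is at least $2^{-K}$ that those members all choose 1. The other neighbours always choose 0. After this observation, the agent's decision is a test based on her own signal. Its two error probabilities sum to at least $1-\tau$, where $\tau<1$ is the total variation distance between the signal laws. Hence $R_n\ge\varepsilon2^{-K}(1-\tau)/8$ infinitely often. ||

The next lemma is used for Theorems 2 and 3.

**Lemma A1.** *In a binary economy, let* $G$ *be a group that cares about the state, and suppose that* $R_b\to0$ *along* $G$, *uniformly over equilibria. Then there are* $\varepsilon_d\to0$ *such that, in every equilibrium, an agent whose neighbourhood contains* $d$ *members of* $G$ *has conditional regret at most* $\varepsilon_d$.

*Proof.* For every $\epsilon>0$, agent $b\in G$ errs with probability at most $R_b/\epsilon+\mathbb P(0<|\theta-c_b|<\epsilon)$. Her error probability therefore tends to zero. So does the expected fraction who err among any $d$ members of $G$, uniformly as $d\to\infty$.

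In state 0, everyone who chooses 1 either errs or has $c\le0$. In state 1, everyone with $c<1$ either errs or chooses 1. Since $\mathbb P(c\le0)<\mathbb P(c<1)$, the law of large numbers shows that the fraction choosing 1 identifies $\theta$ with error probability $\varepsilon_d\to0$. Acting on this guess loses at most 1 when the guess is wrong. ||

### *Proof of Theorem 2*

We fix the parameters in the order $M$, $T$, $\zeta$, $d_0$, and then choose the sizes of the parts of the network.

**Step 1: The economy.** Let $M$ be a large perfect square. Put $m=1/M$ and $\lambda=M-1$, and let $T\in[M^{3/2},2M^{3/2}]$.

A sceptic has threshold $-1$ with probability $m$, threshold 2 with probability $1/2-m$, and threshold $T/(1+T)$ with probability $1/2$. In the last case she is *responsive*. An enthusiast's threshold is one minus that of a sceptic.

A sceptic *dissents* by choosing 1, and an enthusiast dissents by choosing 0. So every agent is a committed dissenter with probability $m$. A responsive sceptic dissents when her odds on state 1 exceed $T$. A responsive enthusiast dissents when they are below $1/T$.

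A signal is a non-zero integer $j$. Its size $|j|$ is independent of $\theta$. It equals 1 with probability $1-\zeta$, and $i\ge2$ with probability $\zeta2^{1-i}$. The sign favours the true state with probability $\lambda^{|j|}/(1+\lambda^{|j|})$, so the likelihood ratio is $\lambda^j$. Beliefs are unbounded when $\zeta>0$. Signals with $|j|=1$ are *ordinary*, and their sign is wrong with probability $m$.

**Step 2: An ideal module.** For this step only, we introduce two fictitious sources of information. The *oracle* reveals $\theta$. *News* is drawn independently for each recipient and has a parameter $\nu\in\{0,m\}$. In state 0, it reveals the state to a sceptic with probability $\nu$. In state 1, it reveals the state to an enthusiast with probability $\nu$. Otherwise it is *silent*.

A *bad-news module* has one leader, $d$ reporters, and $M$ separate helpers for each reporter.

- The leader is a sceptic who consults the oracle. Her action $Z$ satisfies $\mathbb P_0(Z=1)=m$ and $\mathbb P_1(Z=1)=1/2+m$, where subscripts denote the state.
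- Each helper is a sceptic. With probability $m/2$ she consults the oracle. Otherwise she sees news and $Z$.
- Each reporter is an enthusiast who draws plan $i\in\{1,2,3\}$ with probability $v_i$. Under plan 1 she consults the oracle. Under plan 2 she sees news and her helpers. Under plan 3 she sees news, her helpers and $Z$.

Let $S$ be the number of a reporter's helpers who dissent. A *good-news module* is the mirror image, with states, actions and groups exchanged.

**Lemma A2.** *For large* $M$, *there are* $T$, $\zeta\in(0,m/4)$ *and* $\gamma\in(0,1)$ *such that, for each* $\nu\in\{0,m\}$, *some probability vector* $v$ *with* $v_1+v_2\le m/2$ *gives the following properties.*

*(a) A reporter dissents with the same probability* $p\in[m,2m]$ *given* $(Z,\theta)=(0,0)$, $(0,1)$ *or* $(1,1)$. *She dissents with probability* $p'\in[0.4,0.6]$ *given* $(1,0)$.

*(b) Suppose that news is silent and the signal is ordinary. A responsive helper then dissents exactly when* $Z=1$ *and* $j=1$. *A responsive reporter on plan 3 does not dissent if* $Z=0$ *or* $S\ge M/10$. *She dissents if* $Z=1$ *and* $S\le\sqrt M$.

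*(c) After silent news, the posterior log odds of a helper or reporter differ from* $\pm\log T$ *by at least* $2\gamma$, *for every observation and signal.*

*Proof.* First set $\zeta=0$. All estimates below hold for large $M$, for both values of $\nu$, and for every admissible $T$.

After silence, a helper's odds are asymptotic to $M^2/2$ if $Z=j=1$, and are below $M$ otherwise. This gives her rule in (b). Her probability $y_{z\theta}$ of dissent given $(Z,\theta)=(z,\theta)$ is

$$y_{00}=m,\qquad y_{01}=\tfrac54m,$$

$$y_{10}=m+\tfrac12(1-\tfrac m2)(1-\nu)m\in[1.4m,1.5m],$$

$$y_{11}=\tfrac54m+\tfrac12(1-\tfrac m2)(1-m)\in[0.4,0.6].$$

Let $b_{z\theta}$ be the binomial probability of $S$ with parameters $M$ and $y_{z\theta}$. Using Bernoulli's inequality and $(1-1.5m)^{-M}\le5$, we obtain

$$\frac{b_{01}}{b_{00}}\ge\frac12\Big(\frac54\Big)^S,\qquad\Big(\frac56\Big)^S\le\frac{b_{01}}{b_{10}}\le5(0.9)^S.\tag{A1}$$

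Also,

$$\frac{b_{11}}{\max(b_{00},b_{10})}\ge\Big(\frac M4\Big)^{M/10}(0.4)^M\ge e^M\quad\text{if }S\ge M/10,\tag{A2}$$

$$\frac{b_{11}}{b_{10}}\le5M^S(0.6)^{M-S}\le e^{-M/4}\quad\text{if }S\le\sqrt M.\tag{A3}$$

Let $\Lambda$ be the likelihood ratio of what a reporter sees inside the module. After silence her odds are $(1-\nu)\Lambda\lambda^{\pm1}$. So a responsive reporter can dissent only if $\Lambda\le\sqrt m$, and she dissents on both signals if $\Lambda\le m^3$. Write $a^i_{z\theta}$ for the probability that a responsive reporter on plan $i$ dissents given $(z,\theta)$.

*Plan 1.* Here $(a^1_{00},a^1_{01},a^1_{11})=(1,0,0)$.

*Plan 3.* If $Z=0$, then $\Lambda\ge1/6$ by (A1). If $Z=1$, then $\Lambda=(1+M/2)\,b_{11}/b_{10}$. With (A2) and (A3), this proves the rest of (b). Hoeffding's inequality gives

$$a^3_{00}=a^3_{01}=0,\qquad0<a^3_{11}\le e^{-M/6}.$$

Markov's inequality gives $a^3_{10}\ge1-2/\sqrt M$.

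*Plan 2.* Here

$$\Lambda=\frac{(1/2-m)b_{01}+(1/2+m)b_{11}}{(1-m)b_{00}+mb_{10}}.$$

By (A2), a responsive reporter does not dissent when $S\ge M/10$, so $a^2_{11}\le e^{-M/6}$. At $S=\sqrt M$, (A1) and (A3) give $\Lambda\le m^3$. Therefore $a^2_{01}\ge m^{\sqrt M}/5$.

Next, (A1) gives $1/\Lambda\le3[2+m(6/5)^S]$. Dissent thus requires $(6/5)^S\ge M^{3/2}/4$, and then $b_{01}/b_{00}\ge M^{3/2}/8$. Silence together with any given signal is at least $m$ times as likely in state 1 as in state 0. So every outcome that leads to dissent is at least $\sqrt M/8\ge2$ times as likely under $(0,1)$ as under $(0,0)$. Altogether,

$$a^2_{01}\ge2\max(a^2_{00},a^2_{11}).$$

*Mixing the plans.* The matrix $(a^i_\omega)$, with $i\in\{1,2,3\}$ and $\omega\in\{00,01,11\}$, is invertible. The equations $\sum_iu_ia^i_\omega=1$ have the positive solution

$$u_1=1-\frac{a^2_{00}}{a^2_{01}},\qquad u_2=\frac1{a^2_{01}},\qquad u_3=\frac{1-a^2_{11}/a^2_{01}}{a^3_{11}}.$$

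Here $u_1\le1$, $u_2\le5M^{\sqrt M}$ and $u_3\ge e^{M/6}/2$. Normalizing $u$ gives $v$ with $v_1+v_2\le m/4$. A reporter dissents with probability $m+\frac12\sum_iv_ia^i_{z\theta}$. This proves (a) for $\zeta=0$, with $p$ and $p'$ interior to their intervals.

*Unbounded signals.* The odds held after silence, before the signal is used, form a finite set that does not depend on $T$. Choose $T$ so that none of them equals $T^{\pm1}\lambda^j$ for any $j\in\mathbb Z$. By periodicity in $j$, (c) then holds with margin $3\gamma$ for some $\gamma\in(0,1)$.

Now let $\zeta>0$ be small. Each $y_{z\theta}$ moves by at most $\zeta$. The margin therefore stays above $2\gamma$, and the decision rules are unchanged. The numbers $a^i_{z\theta}$ are continuous at $\zeta=0$. So the linear system still has a positive solution, and the stated bounds persist. ||

Call the vector of a module's $d$ reporter actions its *report*. By (a), the law of an ideal bad-news report, coded by dissent, is

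$$\Pi_1=\mathrm{Ber}(p)^{\otimes d},\qquad\Pi_0=(1-m)\,\mathrm{Ber}(p)^{\otimes d}+m\,\mathrm{Ber}(p')^{\otimes d}$$

in states 1 and 0. If a fraction $\phi$ of the reporters dissent, then

$$\frac{\Pi_0}{\Pi_1}=1-m+me^{d\ell(\phi)},\qquad\ell(\phi)=\phi\log\frac{p'}p+(1-\phi)\log\frac{1-p'}{1-p}.$$

Call a report *quiet* if $\phi\le3m$ and *loud* if $\phi\ge1/10$. For large $M$ we have $\ell\le-0.4$ on quiet reports and $\ell\ge1$ on loud ones. Hence

$$\frac{\Pi_0}{\Pi_1}\ \begin{cases}\ge1-m&\text{always},\\ \le1-m+e^{-0.4d}&\text{if quiet},\\ \ge me^d&\text{if loud}.\end{cases}\tag{A4}$$

So a quiet report resembles silence with $\nu=m$, and a loud report resembles revelation. Good-news reports behave symmetrically.

**Step 3: The network.** We now replace the fictitious sources by observations of actual agents.

The *core* is an infinite sequence of agents, alternating between the groups. Each observes exactly the earlier members of the core. Within the core both groups watch themselves, so Theorem 1 and Lemma A1 apply to it. A responsive agent who observes its first $J$ members therefore chooses $\theta$ with probability tending to one as $J\to\infty$, uniformly over equilibria.

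For a large integer $d_0$ and $k\ge-2$, put

$$d_k=d_0+k,\qquad\eta_k=d_k^{-2},\qquad\beta_k=\exp(-d_k^2).$$

*Level* $k\ge0$ consists of $N_k$ modules of each kind, each with $d_k$ reporters. Choose $N_k$ so that $10\exp(-N_k\eta_k^2/2)\le\beta_k$. Within a level, leaders move first, then helpers, then reporters.

- An agent who would consult the oracle observes the first $J_k$ members of the core, who are placed before level $k$. Choose $J_k\ge2d_k$ increasing and so large that the following holds in each state and every equilibrium. With probability at least $1-\beta_k$, all responsive agents of level $k$ who observe the core choose $\theta$.
- At level 0 there is no news, and we use the vector $v$ for $\nu=0$.
- At level $k\ge1$ we use the vector $v$ for $\nu=m$. In place of news, a sceptic observes the report of a uniformly drawn bad-news module of level $k-1$. An enthusiast observes that of a uniformly drawn good-news module of level $k-1$.

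Immediately after level $k$, insert a block of *onlookers*. These are enthusiasts who each observe one good-news report of level $k$, and whom nobody observes. Let their number be $k$ times the number of non-onlookers up to the end of level $k+1$. The onlookers then have density one.

All draws are independent across agents. Every agent outside the core and level 0 observes either a long initial segment of the core or a whole report by the other group. This proves part (a) of the theorem.

**Step 4: Actual modules remain close to ideal ones.** Fix an equilibrium, and define two events.

- $E_k$: at least a third of the level-$k$ reports of each kind are quiet.
- $F_k$: for each kind, the fractions of quiet and loud reports at level $k$ are within $\eta_k$ of their targets. The targets are $(1-m,m)$ for bad-news modules in state 0 and for good-news modules in state 1. Otherwise they are $(1,0)$.

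We prove the following by induction on $k$, for $d_0$ large.

(i) Consider a responsive helper or reporter of level $k$ who does not observe the core. After a quiet report, or if $k=0$, she follows the ideal rule for silence. After any report, she dissents only if that rule would. Given a loud report and the state that it favours, she dissents with probability $O(e^{-d_k})$.

(ii) In each state, $\mathbb P_\theta(E_k^c)\le2\beta_k$ and $\mathbb P_\theta(F_k^c)\le4\beta_{k-1}$.

(iii) In each state, the probability of each report of each level-$k$ module is within a factor $e^{\gamma/4}$ of its ideal probability.

Constants in $O(\cdot)$ depend only on the economy. We treat bad-news modules, since the other kind is symmetric.

It is convenient to modify play at level $k$. Responsive agents who observe the core choose $\theta$, and everyone else keeps her equilibrium strategy. Modified and actual play differ with probability at most $\beta_k$ in each state. Condition on $\theta$ and on the *history*, meaning the actions at earlier levels. Under modified play the modules are then independent, each $Z$ has its ideal law, and the reporters in a module are independent given $Z$. Statements conditional on the history refer to modified play.

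*Proof of (i).* Let $k\ge1$. Fix the module whose report an agent reads, and let $x$ be a possible report. By (iii) for $k-1$, we have $\mathbb P_\theta(x)\ge m^{d_k}/2$. Write $\mathbb P^*$ for ideal probabilities.

For a helper,

$$\mathbb P_\theta(x,z)=\mathbb P_\theta(x)\,\mathbb P^*_\theta(z)+O(\beta_k).$$

The relative error tends to zero as $d_0\to\infty$, uniformly in $k$. Combine this with (iii) for $k-1$ and (A4). After a quiet report, her log odds are within $\gamma$ of the ideal log odds after silence. After any report, they lie at most $\gamma$ further in the direction of dissent. Lemma A2(c) gives the first two claims. After a loud report, dissent requires a signal whose likelihood ratio against the favoured state is at least a constant times $e^{d_k}$. Markov's inequality gives the third claim.

It follows that, given a history in $F_{k-1}$ and given $(Z,\theta)$, each helper dissents with probability $y_{Z\theta}+O(\eta_{k-1})$. Let $h$ be a vector of actions of a reporter's helpers. Using (ii) for $k-1$,

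$$\mathbb P_\theta(x,z,h)=\mathbb P_\theta(x)\big[\mathbb P^*_\theta(z,h)+O(\eta_{k-1})\big]+O(\beta_{k-2}).$$

Since $\mathbb P_\theta^*(z,h)\ge m^{M+1}$, the relative error again tends to zero uniformly in $k$. The argument for helpers therefore applies to reporters on plans 2 and 3. For $k=0$, the same reasoning applies with $x$ omitted.

*Proof of (ii).* Suppose that $Z=0$. By (i) and Lemma A2(b), after *any* history a responsive reporter dissents with probability at most $v_1+v_2+\zeta\le m$. So each reporter dissents with probability at most $2m$, and the report is quiet except with probability exponentially small in $d_k$.

Since $\mathbb P_\theta(Z=0)\ge1/2-m$, each report is quiet with conditional probability at least $0.4$. Hoeffding's inequality and the choices of $N_k$ and $J_k$ give $\mathbb P_\theta(E_k^c)\le2\beta_k$.

Now suppose that $k=0$ or that the history lies in $E_{k-1}$. An agent who does not observe the core then follows the rule for silence with probability at least $1/3$. There are two remaining cases.

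- If $(Z,\theta)=(1,1)$, each helper dissents with probability at least $1/7$. Hence $\mathbb P(S<M/10)\le m/4$, and each reporter again dissents with probability at most $2m$.
- If $(Z,\theta)=(1,0)$, each helper dissents with probability at most $2m$. A responsive reporter then dissents with probability at least $\frac13v_3(1-\zeta)(1-2/\sqrt M)\ge0.3$. So each reporter dissents with probability at least $0.15$.

Thus the report is loud when $(Z,\theta)=(1,0)$ and quiet otherwise, except with probability exponentially small in $d_k$. For large $d_0$ this probability is below $\eta_k/2$. Hoeffding's inequality gives $\mathbb P_\theta(F_k^c)\le2\beta_{k-1}+2\beta_k\le4\beta_{k-1}$.

*Proof of (iii).* By (i), given a history in $F_{k-1}$ and given $(Z,\theta)$, each reporter dissents with her ideal probability up to $O(\eta_{k-1})$. For $k=0$ the equality is exact. Each action has ideal probability at least $m$. Hence

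$$\mathbb P_\theta(x)=\Pi_\theta(x)\big[1+O(d_k\eta_{k-1})\big]+O(\beta_{k-2}).$$

Since $\Pi_\theta(x)\ge m^{d_k}$, the relative error is $O(1/d_k)$. This completes the induction.

**Step 5: Failure of learning.** By (iii) and the mirror image of (A4), an onlooker with an ordinary signal has odds at least

$$e^{-\gamma/2}(1-m)/\lambda=e^{-\gamma/2}m>1/T.$$

If responsive, she chooses 1. She therefore errs whenever she is responsive, her signal is ordinary and $\theta=0$. This event has probability $(1-\zeta)/4\ge1/5$, and the error costs $1/(1+T)$. ||

### *Proof of Theorem 3*

A group that watches itself has regret tending to zero, uniformly over equilibria, by Theorem 1 and the proof of Corollary 1. By Lemma A1, so does any group that watches it. This proves sufficiency.

Suppose that the condition fails. If some group is required to watch no one, let its members observe nobody, and let the other group observe all predecessors. The isolated agents have constant positive regret, because no signal is conclusive.

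Otherwise, take a group $G$ for which the condition fails. It is not required to watch itself, so it is required to watch $G'$. Then $G'$ is not required to watch itself, so it is required to watch $G$. The pattern consists of exactly these two requirements, and Theorem 2 applies. ||

### *Proof of Theorem 4*

Identify a belief with the probability of state 1. Let $\psi$ be the distribution function of the threshold. Then $V(q)=\mathbb E(q-c)^+$ and $V'=\psi$ on $[0,1]$.

**Upper bound.** Define

$$\Gamma(y)=\min_{q\in[0,1]}[V(q)-qy],\qquad\Phi(y)=\theta y+\Gamma(y).$$

The function $\Gamma$ is concave, and its derivative is $1/\underline f$-Lipschitz. We have $qy+\Gamma(y)\le V(q)$, with equality at $y=\psi(q)$. Let $\pi_b=\psi(q_b^{s_b})$. The expected pay-off of agent $b$ is then $U_b=\mathbb E\,\Phi(\pi_b)$.

Condition on $B(n)$, and let $b_1<\dots<b_d$ be its $d$ latest members. We average their actions with the step sizes used for the algorithm of Frank and Wolfe (1956):

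$$y_0=0,\qquad y_i=(1-\alpha_i)y_{i-1}+\alpha_ix_{b_i},\qquad\alpha_i=\frac2{i+1}.$$

Given $\theta$, $y_{i-1}$ and $\pi_{b_i}$, the action $x_{b_i}$ has mean $\pi_{b_i}$ and variance at most $1/4$. Smoothness and concavity give

$$\mathbb E\,\Phi(y_i)\ge(1-\alpha_i)\,\mathbb E\,\Phi(y_{i-1})+\alpha_iU_{b_i}-\frac{\alpha_i^2}{8\underline f}.$$

Multiply by $i(i+1)$ and sum over $i$. Since agent $n$ sees $y_d$,

$$\mathbb E\,V(q_n)\ge\mathbb E\,\Phi(y_d)\ge\sum_{i=1}^d\frac{2i}{d(d+1)}U_{b_i}-\frac1{2\underline fd}.$$

With $\bar R=\limsup_nR_n$, it follows from $d$-fold expansion that

$$\mathbb E\,\rho(q_n)\le\bar R+\frac1{2\underline fd}+o(1).\tag{A5}$$

Let $D$ be a set of signals with $\mathbb F_1(D)-\mathbb F_0(D)=\tau$. Under belief $q$, the covariance of $q^s$ with $\mathbf 1_D$ is $\tau q(1-q)$. By Cauchy–Schwarz,

$$\operatorname{Var}(q^s)\ge4\tau^2q^2(1-q)^2.\tag{A6}$$

The density bounds give $g(q)\ge\underline f\operatorname{Var}(q^s)/2$ and $\rho(q)\le\overline fq(1-q)/2$. By Jensen's inequality and (3.1),

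$$\mathbb E\,\rho(q_n)-R_n=\mathbb E\,g(q_n)\ge\frac{8\underline f\tau^2}{\overline f^2}R_n^2.$$

Apply (A5) along a subsequence on which $R_n\to\bar R$. This gives the upper bound.

**Lower bound.** Since $r$ is non-increasing, we may take $d$ large. The letter $C$ denotes positive constants that depend only on the economy and may change from line to line.

Let $\varphi_\theta(q)=\mathbb E_\theta\,\psi(q^s)$. For $q\le1/2$ we have $q^s\le2q\,d\mathbb F_1/d\mathbb F_0$. The moment condition therefore gives

$$0\le\varphi_\theta(q)-\psi(0)\le Cq\qquad\text{for all }q.\tag{A7}$$

*Step 1: A small doubt can persist.* We show that there are $\delta=1/(C\sqrt d)$ and a topology in which, for every prior $\mu\le\delta$, all late agents have regret at least $\underline f\mu/16$.

Arrange agents in finite layers. The first layer observes nobody. Each later agent observes a uniformly drawn $d$-subset of the preceding layer. Ties have probability zero, so by induction the actions in a layer are exchangeable given $\theta$. A social belief thus depends only on the layer and on the number $S$ of ones observed.

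Let $X_k$ be the fraction of layer $k$ that chooses 1, and let

$$I=[\psi(0)-d^{-1/2},\ \psi(0)+d^{-1/2}].$$

Let $b_x(S)$ be the binomial probability with parameters $d$ and $x$. Put $\kappa(S)=\max_{x\in I}b_x(S)/\min_{x\in I}b_x(S)$. Since $\partial_x\log b_x(S)=(S-dx)/(x(1-x))$, for every $x\in I$ we have

$$\log\kappa(S)\le C\big(1+|S-dx|/\sqrt d\big).$$

Hoeffding's inequality then gives $\sum_Sb_x(S)\kappa(S)\le C$.

Let $\beta=\min\{1/2,\min_{x\in I,S}b_x(S)\}$. Take the layers so large that, whenever $X_k\in I$, the sampling probabilities are within a factor 2 of $b_{X_k}$.

Suppose inductively that, in each state, $X_1,\dots,X_k$ all lie in $I$ with probability at least $1-\beta(1-2^{-k})$. For an agent in layer $k+1$,

$$\mathbb P_1(S)\le3\max_{x\in I}b_x(S),\qquad\mathbb P_0(S)\ge\tfrac14\min_{x\in I}b_x(S).$$

Her social belief is therefore at most $24\mu\kappa(S)$. By (A7), given the state and any past with $X_k\in I$, she chooses 1 with probability between $\psi(0)$ and $\psi(0)+C\mu$. The same bounds hold in the first layer.

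Choose $\delta$ so that $C\delta=d^{-1/2}/2$. Actions in a layer are independent given the state and the past. So a sufficiently large layer $k+1$ has its share outside $I$ with conditional probability at most $\beta2^{-k-1}$. This starts and continues the induction, with layer sizes that do not depend on $\mu$.

In state 1, the preceding share lies in $I$ with probability at least $1/2$. In that event, an agent has $c\le1/2$ and chooses 0 with probability at least $\underline f/4$, because $\psi(1/2)\ge\psi(0)+\underline f/2$. She then loses at least $1/2$. This proves the claim.

*Step 2: A small doubt can be made public.* Start from the equal prior, and let $\mu_i$ be the posterior after $i$ actions under full observation. Put $a=\min\{\psi(0),1-\psi(1)\}$. We find a deterministic $i$ with

$$\mathbb P(a\delta/4\le\mu_i\le\delta)\ge1/C.\tag{A8}$$

Let $\Delta=\varphi_1-\varphi_0$. We have

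$$q(1-q)\Delta(q)=\operatorname{Cov}(q^s,\psi(q^s))\ge\underline f\operatorname{Var}(q^s),$$

so (A6) gives $\Delta(q)\ge q(1-q)/C$. Put $h_i=\sqrt{\mu_i(1-\mu_i)}$. By Bayes' rule,

$$\mathbb E[h_{i+1}\mid\mu_i]=h_i\Big(\sqrt{\varphi_0\varphi_1}+\sqrt{(1-\varphi_0)(1-\varphi_1)}\Big)\le h_i\Big(1-\frac{\Delta^2}2\Big)\le h_i-\frac{h_i^5}C.$$

Jensen's inequality and iteration give $\mathbb Eh_i\le Ci^{-1/4}$.

By Markov's inequality, there is therefore a date $i_0\le C\delta^{-2}$ at which $\mu_{i_0}\in(\delta/2,1-\delta/2)$ with probability at most $1/8$. Since $\mathbb E\mu_{i_0}=1/2$, we also have $\mathbb P(\mu_{i_0}\ge1-\delta/2)\le5/8$. Hence, with probability at least $1/4$, the belief enters $[0,\delta/2]$ by date $i_0$.

Because $\mu_{i+1}\ge a\mu_i$, its value on first entry is at least $a\delta/2$. By (A7), $|\mu_{i+1}-\mu_i|\le C\mu_i^2$. Apply the $L^2$ maximal inequality to this martingale from its first entry, stopped when it exceeds $\delta$. With conditional probability at least $1/2$, it stays within $a\delta/4$ of its entry value for $i_1\ge\delta^{-2}/C$ dates.

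The expected number of dates up to $i_0+i_1$ spent in $[a\delta/4,\delta]$ is thus at least $i_1/8$. Averaging over dates gives (A8).

Finally, place these $i$ agents before the layers of Step 1, and let every later agent observe all of them. Given their actions, the remaining game is that of Step 1 with prior $\mu_i$. The topology has $d$-fold expanding observations. By (A8), its long-run regret is at least $1/(C\sqrt d)$. ||
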